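\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}

\title{A short convergence proof for the inexact Newton-based matrix splitting
iterative method for the generalized absolute value equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract:} The main theorem of Yu, Chen and Han [arXiv:2103.10129] on the
inexact Newton-based matrix splitting (INMS) method for $Ax-B|x|-b=0$ is proved,
with the same hypotheses and the same constant, by one chain of three
inequalities. The middle inequality gives more. Let $A=M-N$, let $\Omega+M$ be
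invertible, and suppose that
$q=\|(\Omega+M)^{-1}\|(\|\Omega+N\|+\|B\|)<1$. Then every residual tolerance
$0\le\theta<(1-q)/(1+q)$ yields global convergence, Q-linear in the norm
$\|(\Omega+M)\,\cdot\,\|$, whatever the condition number of $\Omega+M$. No bound
on $\theta$ that depends only on $q$ can be larger.

\medskip
{\small \emph{Keywords.} Generalized absolute value equation; Matrix splitting;
Inexact iteration; Linear convergence.}
\end{quote}

\section{Introduction}\label{sec:intro}

Given $A,B\in\mathbb{R}^{n\times n}$ and $b\in\mathbb{R}^n$, the generalized
absolute value equation (GAVE) asks for $x\in\mathbb{R}^n$ with
\begin{equation}\label{eq:gave}
F(x):=Ax-B|x|-b=0 .
\end{equation}
It goes back to Rohn \cite{rohn2004} and is closely tied to the linear
complementarity problem; see the survey \cite{survey}.

Several methods for \eqref{eq:gave} solve, at every step, a linear system with a
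fixed coefficient matrix. The Picard method \cite{rohn2014} uses $A$, and the
modified Newton-type method \cite{wang2019} uses a shifted matrix $\Omega+A$. The
Newton-based matrix splitting (NMS) method of Zhou, Wu and Li \cite{zhou2021}
contains both and uses $\Omega+M$, where $A=M-N$. Yu, Chen and Han \cite{ych}
allowed this system to be solved only up to a relative residual $\theta$. Their
main result \cite[Theorem~3.1]{ych} is an error estimate and a global convergence
criterion for the resulting inexact NMS (INMS) method.

Their proof, the only one we know, has the same plan as the analysis of the
inexact semi-smooth Newton method by Bello Cruz, Ferreira and Prudente
\cite{bfp}. A family of inexact iteration maps is introduced. The new error and
the residual are each expanded in terms of a linearization remainder, and five
intermediate inequalities are combined into a lemma from which the theorem
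follows.

For a fixed coefficient matrix this apparatus can be dropped. The two sides of
the INMS stopping test are distances to one and the same point, so the triangle
inequality applies to the test as it stands. This proves the theorem in one
display (Theorem~\ref{thm:main}). The display also shows that the condition
number of $\Omega+M$, which restricts $\theta$ in \cite{ych}, comes only from a
final change of norm. Omitting that change gives convergence under a weaker
hypothesis (Theorem~\ref{thm:sharp}).

The devices we use are classical. Comparing an inexact step with the exact one is
the usual way to study inner--outer iterations
\cite{nichols,golub,bai1997}, and Birken \cite{birken} examines the same kind of
stopping test for Picard iterations. Measuring the error after multiplication by
the coefficient matrix is the idea used by Dembo, Eisenstat and Steihaug
\cite{des} for inexact Newton methods. What we add is the short derivation of the
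theorem of \cite{ych} and the sharp tolerance for the INMS method.

Section~\ref{sec:inms} recalls the method and rewrites its stopping test.
Section~\ref{sec:conv} contains the proof and its consequences.
Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:concl} concludes.

\textbf{Notations.} Absolute values of vectors are taken entrywise. We write
$\|\cdot\|$ for the Euclidean norm and for the matrix norm it induces, and
$\kappa(P)=\|P\|\,\|P^{-1}\|\ge1$ for an invertible matrix $P$.

\section{The INMS iterative method}\label{sec:inms}

Fix a splitting $A=M-N$ and a matrix $\Omega\in\mathbb{R}^{n\times n}$, and put
\[
P=\Omega+M,\qquad G(x)=(\Omega+N)x+B|x|+b,\qquad \ell=\|\Omega+N\|+\|B\| .
\]
Then $F(x)=Px-G(x)$. Since $\big||x_i|-|y_i|\big|\le|x_i-y_i|$ for each $i$,
\begin{equation}\label{eq:lip}
\|G(x)-G(y)\|\le\ell\,\|x-y\|\qquad\text{for all }x,y\in\mathbb{R}^n .
\end{equation}
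An NMS step solves $Px^{k+1}=G(x^k)$. An INMS step leaves a residual of norm at
most $\theta\|F(x^k)\|$ in this system. Writing out $F(x^k)$ gives the following
form of the method.

\begin{alg}[{\cite[Algorithm~2.2]{ych}}]\label{alg:inms}
{\bf (The INMS iterative method)} Let $P$ be invertible, $\theta\in[0,1)$ and
$x^0\in\mathbb{R}^n$. For $k=0,1,2,\dots$, choose any $x^{k+1}$ with
\begin{equation}\label{eq:test}
\|Px^{k+1}-G(x^k)\|\le\theta\,\|Px^k-G(x^k)\| .
\end{equation}
\end{alg}

\section{Convergence analysis}\label{sec:conv}

The following is the main theorem of \cite{ych}. Solvability of \eqref{eq:gave}
is a standing assumption there, and the convergence condition (3.9) of that paper
is the inequality $c<1$.

\begin{thm}[{\cite[Theorem~3.1]{ych}}]\label{thm:main}
Let $P=\Omega+M$ be invertible, let $\theta\in[0,1)$, and let $x^*$ solve the
GAVE~\eqref{eq:gave}. Then Algorithm~\ref{alg:inms} is well defined for every
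$x^0$, and its iterates satisfy
\begin{equation}\label{eq:est}
\|x^{k+1}-x^*\|\le c\,\|x^k-x^*\|,\qquad k=0,1,2,\dots,
\end{equation}
where
\[
c=\|(\Omega+M)^{-1}\|\,
\big[\theta(\|\Omega+M\|+\|\Omega+N\|+\|B\|)+\|\Omega+N\|+\|B\|\big].
\]
In particular, if $c<1$, then $\{x^k\}$ converges Q-linearly to $x^*$.
\end{thm}

\begin{proof}
The choice $x^{k+1}=P^{-1}G(x^k)$ satisfies \eqref{eq:test}, so a next iterate
always exists. By \eqref{eq:test}, two triangle inequalities, $Px^*=G(x^*)$ and
\eqref{eq:lip},
\begin{align}
\|P(x^{k+1}-x^*)\|
&\le\theta\,\|Px^k-G(x^k)\|+\|G(x^k)-Px^*\|\notag\\
&\le\theta\,\|P(x^k-x^*)\|+(1+\theta)\,\|G(x^k)-G(x^*)\|\label{eq:key}\\
&\le\big[\theta\|P\|+(1+\theta)\ell\big]\,\|x^k-x^*\| .\notag
\end{align}
Since $\|x^{k+1}-x^*\|\le\|P^{-1}\|\,\|P(x^{k+1}-x^*)\|$, this gives
\eqref{eq:est}.
\end{proof}

\begin{rem}
The proof in \cite{ych} also rests on the triangle inequality and on
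\eqref{eq:lip}; its linearization remainder equals $G(x^k)-G(x^*)$. It applies
$P^{-1}$ first and then estimates $\|F(x^k)\|$ separately in terms of
$\|x^k-x^*\|$. Here $P^{-1}$ is applied last, so the same quantity
$\|P(x-x^*)\|$ appears on both sides of \eqref{eq:key}, and that line can itself
be iterated.
\end{rem}

The rest of the paper is not needed for Theorem~\ref{thm:main}. It records what
is gained by stopping at \eqref{eq:key}. Put
\[
q=\|P^{-1}\|\,\ell,\qquad \rho=\theta+(1+\theta)q .
\]

\begin{thm}\label{thm:sharp}
Let $P=\Omega+M$ be invertible, and suppose that
\begin{equation}\label{eq:new}
q<1\qquad\text{and}\qquad 0\le\theta<\frac{1-q}{1+q},
\end{equation}
so that $\rho<1$. Then the GAVE~\eqref{eq:gave} has exactly one solution $x^*$.
For every $x^0$ and all $k\ge0$, the iterates of Algorithm~\ref{alg:inms} satisfy
\begin{equation}\label{eq:weighted}
\|P(x^{k+1}-x^*)\|\le\rho\,\|P(x^k-x^*)\|,\qquad
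\|x^k-x^*\|\le\kappa(P)\,\rho^k\,\|x^0-x^*\| .
\end{equation}
\end{thm}

\begin{proof}
By \eqref{eq:lip}, the map $P^{-1}G$ is a contraction of $\mathbb{R}^n$ with
constant $q$. By Banach's fixed point theorem it has exactly one fixed point
$x^*$, and its fixed points are the solutions of \eqref{eq:gave}. Inserting
\[
\|G(x^k)-G(x^*)\|\le\ell\,\|x^k-x^*\|\le q\,\|P(x^k-x^*)\|
\]
into \eqref{eq:key} gives the first inequality in \eqref{eq:weighted}. Iterating
it yields $\|x^k-x^*\|\le\|P^{-1}\|\,\rho^k\,\|P(x^0-x^*)\|$, and hence the
second.
\end{proof}

\begin{rem}
We have $c=\rho+\theta(\kappa(P)-1)\ge\rho$, and $c<1$ is equivalent to
\begin{equation}\label{eq:old}
\theta<\frac{1-q}{\kappa(P)+q}.
\end{equation}
Thus \eqref{eq:new} is the condition of \cite{ych} with $\kappa(P)$ replaced by
$1$. In particular, when $c<1$ the solvability assumed in
Theorem~\ref{thm:main} is automatic. That $q<1$ implies unique solvability is
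known; see \cite[Remark~3.3]{lichen}.
\end{rem}

Taking $M=A$ and $\Omega=N=0$ in Theorem~\ref{thm:sharp} removes $\|A\|$ from the
hypothesis of \cite[Corollary~3.4]{ych}.

\begin{cor}\label{cor:picard}
Let $A$ be invertible, $\theta\in[0,1)$ and
$\|A^{-1}\|\,\|B\|<(1-\theta)/(1+\theta)$. Then the inexact Picard method
converges from every starting point to the unique solution of the
GAVE~\eqref{eq:gave}, Q-linearly in the norm $x\mapsto\|Ax\|$.
\end{cor}

\section{Examples}\label{sec:ex}

Both examples use the inexact Picard method, so $P=A$ and $G(x)=B|x|+b$. The
first shows that neither the factor $\rho$ nor the bound \eqref{eq:new} can be
improved in terms of $q$ and $\theta$ alone.

\begin{exam}
Let $0<q<1$ and $\theta\in[0,1)$. Take $n=1$, $A=1$, $B=q$ and $b=-1-q$, so that
$\|P^{-1}\|\ell=q$ and $x^*=-1$. For $x\le0$,
\[
G(x)+1=-q(x+1),\qquad F(x)=(1+q)(x+1).
\]
Put $t=\min\{\rho,1\}$ and $x^k=-1+(-t)^k\le0$. Since $q\le t\le\rho$,
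\[
|x^{k+1}-G(x^k)|=(t-q)\,|x^k+1|\le\theta(1+q)\,|x^k+1|=\theta\,|F(x^k)| ,
\]
so $\{x^k\}$ satisfies \eqref{eq:test}. If $\theta<(1-q)/(1+q)$, the error
shrinks by exactly the factor $\rho$ at each step. If $\theta\ge(1-q)/(1+q)$, the
sequence is $0,-2,0,-2,\dots$ and does not converge.
\end{exam}

The second example shows that the gap between \eqref{eq:new} and \eqref{eq:old}
can be arbitrarily large as a ratio, and that the weighted norm in
\eqref{eq:weighted} cannot be replaced by the Euclidean one.

\begin{exam}
Take $A=\operatorname{diag}(3,s)$ with $s\ge3$, $B=I$ and $b=0$. Then $x^*=0$,
$q=1/3$ and $\kappa(P)=s/3$. Condition \eqref{eq:old} requires
$\theta<2/(s+1)$, while \eqref{eq:new} allows every $\theta<1/2$.

Now let $s=25$, $\theta=1/4$ and $x^0=(0,1)^\top$, so that $\rho=2/3$ and
$\|F(x^0)\|=24$. The point $x^1=(2,1/25)^\top$ satisfies \eqref{eq:test}, because
$Px^1-G(x^0)=(6,0)^\top$. In this step the Euclidean error more than doubles,
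whereas $\|P(x-x^*)\|$ falls from $25$ to $\sqrt{37}$.
\end{exam}

\section{Conclusions}\label{sec:concl}

The convergence theorem of Yu, Chen and Han follows from two triangle
inequalities applied to the stopping test and the Lipschitz bound for $G$. When
$\Omega+M$ is invertible and $q<1$, the same computation shows that the INMS
method converges for all $0\le\theta<(1-q)/(1+q)$, and this is the largest range
that can be guaranteed from $q$ alone.

\end{document}
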